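# A RANDOMIZED ℓ₃-CUBIC REGULARIZATION METHOD FOR HESSIANS BOUNDED AND LIPSCHITZ IN THE MATRIX 1-NORM

Claude

*Autonomous unpublished manuscript*

Pang and Yu proved that the $\ell_3$-cubic regularization method finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations. We impose globally, with known constants, two conditions from their convergence theorems: $\|H(x)\|_1\le L_1$ and $\|H(x)-H(y)\|_1\le L\|x-y\|_3$, where $H$ is the Hessian. A randomized variant of the method then finds an approximate second-order stationary point with high probability. It uses $\mathcal O(\varepsilon^{-3/2})$ iterations and a total of $\tilde{\mathcal O}(\varepsilon^{-185/116})$ Hessian-vector products, and the dimension enters only through logarithms. The exponent is below $1.595$, while the best one previously available for this class with such dependence on the dimension was $7/4$. Randomization is necessary: in high dimension every deterministic method needs $\Omega(\varepsilon^{-42/25})$ oracle calls on the same class. The bounds count oracle calls, not arithmetic operations.

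**Keywords:** cubic regularization; smooth unconstrained minimization; $\ell_3$ norm; Hessian-vector products.

## 1. Introduction

The $\ell_3$-cubic regularization ($\ell_3$-CR) method of Pang and Yu [1] takes its steps from the model

$$C_k(s)=f_k+Q_k(s)+\frac{\omega_k}{6}\|s\|_3^3,\qquad Q_k(s)=(g^k)^\top s+\tfrac12 s^\top H_ks,$$

in order to solve

$$\min_{x\in\mathbb R^n}f(x).$$

Here $f\in C^2$ is bounded below by $f_{\rm low}$, and $f_k,g^k,H_k$ are its value, gradient and Hessian at $x^k$. The Euclidean model goes back to Griewank [2] and to Nesterov and Polyak [3], and its adaptive form to Cartis, Gould and Toint [4]. Theorem 4 of [1] shows that, for bounded Hessians, $\|g^k\|\le\varepsilon$ is reached in $\mathcal O(\varepsilon^{-2})$ iterations. It does not bound the number of products $H_kv$ spent on the subproblems.

A bound on the spectral norm of the Hessian alone does not permit a better order [5]. We write $H(x)=\nabla^2f(x)$ and assume that, for some $p\in[2,\infty]$ and all $x,y$,

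$$\|H(x)\|_1\le L_1,\qquad \|H(x)-H(y)\|_1\le L\|x-y\|_p. \tag{A}$$

The matrix norm $\|\cdot\|_1$ is the largest absolute column sum. For $p=3$ these are global versions of the conditions in Theorems 1–3 of [1]. If the norm there is read entrywise, those conditions are stronger still.

For example, consider $\sum_{i<j}w_{ij}\phi_{ij}(x_i,x_j)$, where the symmetric weights have bounded absolute row sums and the $\phi_{ij}$ have uniformly bounded second and third derivatives. It satisfies (A) for every $p$, with constants independent of $n$. Its Hessian need not be sparse or close to a matrix of low rank.

With a Lipschitz Hessian, $\mathcal O(\varepsilon^{-3/2})$ iterations suffice for regularization in any norm, as Gratton and Toint showed [6]. When gradients and Hessian-vector products are counted, the best dimension-free order is $\varepsilon^{-7/4}$ [7, 8, 9]. For gradient methods under spectral-norm assumptions this order is optimal, both without randomization [10] and with it [11].

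Faster rates come from reusing Hessian information [12]. The closest work is that of Adil, Bullins, Sidford and Zhang [13], who precondition with an approximate Hessian and need $\tilde{\mathcal O}(n^{1/3}\varepsilon^{-3/2}+n)$ gradients. Liu et al. [14] go below $7/4$ when a Schatten norm of the Hessian is bounded. Under (A) such a norm may grow polynomially in $n$. We know of no earlier bound for (A) that improves on $7/4$ and depends only logarithmically on $n$.

We obtain the exponent $185/116$ for $p=3$. Preconditioning with an approximate Hessian is taken from [13]. The gain comes from two ways of computing that approximation cheaply.

- A bound on the matrix 1-norm allows approximation in the spectral norm with a number of products that is polylogarithmic in $n$. This alone gives the exponent $8/5$.
- Because third derivatives are symmetric, the $\ell_3$ distance in (A) forces a move in few coordinates to change the Hessian by a matrix of nearly low rank. This brings the exponent below $8/5$.

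Section 2 gives the method and its complexity, Section 3 the algorithm for the subproblems, and Section 4 the lower bounds. Section 5 concludes.

## 2. The ℓ₃-cubic regularization method

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{S_w}$ for the Schatten $w$-norm. Symmetric matrices satisfy $\|X\|\le\|X\|_1$. Hence (A) implies $\|H(x)-H(y)\|\le L\|x-y\|$.

Define

$$q=\frac p{p-1}\in[1,2],\qquad a=\frac{4q}{q^2-2q+4}\in\Big[\frac43,2\Big],\qquad \alpha=\frac{2a-2}{7a-4}\in\Big[\frac18,\frac15\Big].$$

Given $\varepsilon>0$ and a failure probability $\beta\in(0,1)$, put

$$r=\tfrac12\sqrt{\varepsilon/L},\qquad \lambda=Lr,\qquad \kappa=\max\{2,L_1/\lambda\},\qquad \delta=\lambda\kappa^{2\alpha},$$

$$h=\lceil\log_2\kappa^{2-5\alpha}\rceil,\qquad t=2^h,\qquad \beta_k=\frac{\beta}{4(k+1)^2}.$$

The method uses two subroutines, whose guarantees are proved in Section 3.

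**Proposition 1.** Assume (A), and let $\delta'>0$ and $\beta'\in(0,1)$. There is a randomized procedure that, with probability at least $1-\beta'$, returns a symmetric matrix within spectral distance $\delta'$ of

(a) $H(x)$, using $\mathcal O(U^2\Lambda_0^3)$ Hessian-vector products, where $U=L_1/\delta'$;

(b) $H(y)-H(x)$, given $\varrho\ge\|y-x\|$, using $\mathcal O(U^a\Lambda_0^3)$ such products, where $U=L\varrho/\delta'$.

Here $\Lambda_0=\log(2n(2+U)/\beta')$. No products are used if $U\le1$.

**Proposition 2.** Assume (A), and let $B_k$ be symmetric with $\|H_k-B_k\|\le\delta$. Algorithm 2 uses $\mathcal O(\kappa^\alpha\log(2n\kappa/\beta_k))$ products with $H_k$. It returns either

- a *direction* $d$, with $\|d\|=1$ and $Q_k(rd)\le-Lr^3/2$, or
- a *final step* $z$, with $\|z\|\le r$ and $\|g^k+H_kz\|\le3Lr^2$.

If $\lambda_{\min}(H_k)<-3\lambda$, it returns a final step with probability at most $\beta_k$.

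> **Algorithm 1. Randomized $\ell_3$-CR method**
>
> Input: $x^0,\varepsilon,\beta,L_1,L,p$. For $k=0,1,\dots$:
>
> 1. Compute $B_k$ by Proposition 1, with $\delta'=\delta/(h+1)$ and $\beta'=\beta_k$, as follows.
>    - If $t$ divides $k$, let $B_k$ approximate $H_k$.
>    - Otherwise let $2^\nu$ be the largest power of two dividing $k$. Approximate $H_k-H_{k-2^\nu}$ with $\varrho=2^\nu r$, and add $B_{k-2^\nu}$ to the result.
> 2. Run Algorithm 2. If it returns a final step $z$, stop and output $x^k+z$.
> 3. Otherwise it returns a direction $d$. Take any $\omega_k\in[0,L]$, let $s^k$ minimize $C_k$ on the segment $[0,rd]$, and set $x^{k+1}=x^k+s^k$.

Step 3 replaces the Cauchy point of [1] by a minimizer of the same model along a better direction. The proof below shows that the ratio test of [1] is then passed automatically. The particular weight $\omega_k$ plays no role in the bound: the $\ell_3$ norm is exploited through (A).

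**Theorem 1.** Assume (A), let $\Delta=f(x^0)-f_{\rm low}$, and put

$$K=\big\lfloor48\,\Delta L^{1/2}\varepsilon^{-3/2}\big\rfloor+1,\qquad \Lambda=\log(2n\kappa K/\beta).$$

With probability at least $1-\beta$, Algorithm 1 stops after at most $K$ iterations and gradient evaluations. Its output $\bar x$ satisfies

$$\|\nabla f(\bar x)\|\le\varepsilon,\qquad \lambda_{\min}(H(\bar x))\ge-2\sqrt{L\varepsilon},$$

and the total number of Hessian-vector products is

$$\mathcal O\big((K\kappa^{\alpha}+\kappa^{2-4\alpha})\,\Lambda^5\big).$$

The implied constant is absolute. For fixed $\Delta,L_1,L$ and $\varepsilon\to0$, the total is $\tilde{\mathcal O}(\varepsilon^{-(3+\alpha)/2})$:

| $p$ | $a$ | $\alpha$ | exponent of $1/\varepsilon$ |
|---|---|---|---|
| $2$ | $2$ | $1/5$ | $8/5$ |
| $3$ | $24/13$ | $11/58$ | $185/116$ |
| $\infty$ | $4/3$ | $1/8$ | $25/16$ |

In the setting $p=3$ of [1], the leading term is $\tilde{\mathcal O}(\Delta L_1^{11/58}L^{47/116}\varepsilon^{-185/116})$.

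*Proof.* All steps have length at most $r$, so $\varrho=2^\nu r$ is a valid bound in Step 1. Each call to a subroutine uses fresh randomness. Given a past without failures, the call fails with probability at most $\beta_k$. Since $\sum_k2\beta_k<\beta$, we may assume that no failure occurs.

Each $B_k$ is a sum of at most $h+1$ approximations, each accurate to $\delta/(h+1)$, whose targets add up to $H_k$. Thus $\|H_k-B_k\|\le\delta$.

*Iterations.* Suppose a direction is returned. Since $\|d\|_3\le1$ and $\omega_k\le L$,

$$C_k(s^k)\le C_k(rd)\le f_k-Lr^3/3.$$

Taylor's formula gives $f_{k+1}\le C_k(s^k)+Lr^3/6$. The actual decrease is therefore at least half of the predicted one, and

$$f_k-f_{k+1}\ge\frac{Lr^3}6=\frac{\varepsilon^{3/2}}{48\sqrt L}.$$

Hence at most $K-1$ iterations return a direction.

*Output.* At the last iteration,

$$\|\nabla f(x^k+z)\|\le3Lr^2+\tfrac12Lr^2\le\varepsilon.$$

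In the absence of failures $\lambda_{\min}(H_k)\ge-3\lambda$. It follows that $\lambda_{\min}(H(\bar x))\ge-3\lambda-Lr=-2\sqrt{L\varepsilon}$.

*Products.* Algorithm 2 costs $\mathcal O(K\kappa^\alpha\Lambda)$ in total. At most $K/t+1$ indices are divisible by $t$, and each costs $\mathcal O(\kappa^{2-4\alpha}\Lambda^5)$ by Proposition 1(a).

For $\nu<h$, at most $K/2^\nu$ indices have $2^\nu$ as their largest dividing power of two. By Proposition 1(b) and $a\ge4/3$, their total cost is

$$\mathcal O\Big(\sum_{\nu<h}\frac K{2^\nu}(2^\nu\kappa^{-2\alpha})^a\Lambda^5\Big)=\mathcal O\Big(\frac Kt\,(t\kappa^{-2\alpha})^a\Lambda^5\Big).$$

The definition of $\alpha$ is equivalent to $a(2-7\alpha)=2-4\alpha$. Since $\kappa^{2-5\alpha}\le t<2\kappa^{2-5\alpha}$, we have $(t\kappa^{-2\alpha})^a\le4\kappa^{2-4\alpha}$ and $\kappa^{2-4\alpha}/t\le\kappa^\alpha$. Adding the three contributions proves the bound. ∎

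## 3. The algorithm for solving the ℓ₃-cubic regularization subproblems

We first construct the approximations $B_k$ and then use them as preconditioners.

The next lemma applies the Frank–Wolfe method [15] to a Schatten norm of the error. The entries of the gradient are estimated by a Johnson–Lindenstrauss sketch, in the manner of Arora and Kale [16].

**Lemma 1.** Let $A$ be a symmetric $n\times n$ matrix, accessible through products, and let $R>\delta'$ be known. Suppose that either

(i) $\|A\|_1\le R$, in which case put $w=2$; or

(ii) $\|A\|_{S_w}\le R$ for a known $w\in[1,2]$.

Then a symmetric $B$ with $\|A-B\|\le\delta'$ can be found with probability at least $1-\beta'$ from

$$\mathcal O\big((R/\delta')^w\log^3(2nR/(\delta'\beta'))\big)$$

products. If instead $R\le\delta'$, the choice $B=0$ suffices.

*Proof.* Let $\mathcal K$ be the ball of radius $R$ of symmetric matrices, in the norm of (i) or (ii). We maintain $B\in\mathcal K$ with $\|A-B\|\le\eta$, starting from $B=0$ and $\eta=R$. Each stage halves $\eta$, and we stop when $\eta\le\delta'$.

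*Set-up of a stage.* The compact convex set $\mathcal C=\{X\in\mathcal K:\|X-B\|\le\eta\}$ contains $A$ and $B$. Write $|Z|$ for the entrywise absolute value of $Z$. Every $Y\in\mathcal C$ satisfies

$$\big\|\,|Y-A|\,\big\|\le\Theta:=2\eta(R/\eta)^{w/2}. \tag{1}$$

In case (i) this follows from $\||Z|\|\le\|Z\|_1$. In case (ii) it follows from $\||Z|\|\le\|Z\|_{S_2}\le\|Z\|_{S_w}^{w/2}\|Z\|^{1-w/2}$.

Let $l$ be the least even integer with $l\ge\max\{4,\log_2n\}$, so that $\|Z\|\le\|Z\|_{S_l}\le2\|Z\|$. Put $\gamma=\eta/(8\Theta)$ and $\tau=1/(256l)$.

Starting from $X=B$, repeat the following step $1024\,l$ times. Let $E=X-A$, and draw a fresh $n\times m$ matrix $S$ with independent $N(0,1/m)$ entries. Compute

$$\hat G=(E^{l/2}S)(E^{l/2-1}S)^\top,\qquad Y\in\arg\min_{Y'\in\mathcal C}\langle\hat G,Y'\rangle,$$

and replace $X$ by $X+\tau(Y-X)$. One step uses $ml/2$ products with $A$.

*The sketch.* Put $G=E^{l-1}$ and $\varphi=\|E\|_{S_l}$. Let $u_i$ and $v_i$ be the Euclidean norms of the $i$-th columns of $E^{l/2}$ and $E^{l/2-1}$.

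We use the bound $\Pr(|\chi_m^2/m-1|>\gamma)\le2e^{-m\gamma^2/8}$. By polarization and a union bound,

$$|\hat G_{ij}-G_{ij}|\le\gamma u_iv_j\quad\text{for all }i,j,$$

except with probability $4n^2e^{-m\gamma^2/8}$. There are $I=1024\,l\lceil\log_2(R/\delta')\rceil$ steps over all stages. With $m=\lceil8\gamma^{-2}\ln(4n^2I/\beta')\rceil$, the estimate holds in every step with probability at least $1-\beta'$. We assume that it does.

Now $\|u\|^2=\varphi^l$ and $\|v\|^2=\operatorname{tr}E^{l-2}\le4\varphi^{l-2}$. By (1),

$$|\langle G-\hat G,Y-A\rangle|\le\gamma\,u^\top|Y-A|\,v\le2\gamma\Theta\varphi^{l-1}=\tfrac14\eta\varphi^{l-1}.$$

Also $\langle\hat G,Y-A\rangle\le0$ because $A\in\mathcal C$, and $\langle G,A-X\rangle=-\varphi^l$. Therefore, for $\varphi>0$,

$$\varphi^{2-l}\langle G,Y-X\rangle\le-\varphi^2+\tfrac14\eta\varphi\le-\tfrac12\varphi^2+\tfrac1{32}\eta^2. \tag{2}$$

*Progress.* For symmetric $Z$, Hölder's inequality bounds the second derivative of $\sigma\mapsto\operatorname{tr}(E+\sigma Z)^l$ by $l(l-1)\|E+\sigma Z\|_{S_l}^{l-2}\|Z\|_{S_l}^2$. Since $y\mapsto y^{2/l}$ is increasing and concave, we obtain the standard smoothness inequality

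$$\|E+\tau Z\|_{S_l}^2\le\varphi^2+2\tau\varphi^{2-l}\langle G,Z\rangle+(l-1)\tau^2\|Z\|_{S_l}^2.$$

The middle term is read as zero if $E=0$. Take $Z=Y-X$, for which $\|Z\|_{S_l}\le4\eta$. By (2), the new value of $\varphi^2$ is at most

$$(1-\tau)\varphi^2+\tau\eta^2/16+16\,l\tau^2\eta^2=(1-\tau)\varphi^2+\tau\eta^2/8.$$

Initially $\varphi^2\le4\eta^2$. After $4/\tau$ steps, $\varphi^2\le(4e^{-4}+1/8)\eta^2\le\eta^2/4$. The final $X$ thus lies in $\mathcal K$ and satisfies $\|X-A\|\le\eta/2$, so it serves as the next $B$.

A stage uses $\mathcal O(l^2m)$ products, and $\gamma^{-2}=256(R/\eta)^w$. Summing this geometric sequence over the stages proves the lemma. ∎

Condition (A) bounds the change of the Hessian in terms of the $\ell_p$ length of a move. Exchanging two arguments of the third derivative gives a different bound, in terms of the $\ell_1$ length.

**Lemma 2.** Under (A), for all $x,b\in\mathbb R^n$,

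$$\|H(x+b)-H(x)\|_{S_q}\le\sqrt3\,L\|b\|_1 .$$

*Proof.* Convolution with a smooth probability density of compact support preserves (A), and the resulting Hessians converge pointwise as the support shrinks. We may therefore assume $f\in C^3$.

The symmetric matrix $DH(y)[u]$ has absolute row sums at most $L\|u\|_p$. By symmetry of the third derivative,

$$|u^\top DH(y)[b]\,c|=|b^\top DH(y)[u]\,c|\le L\|u\|_p\|b\|_1\|c\|_\infty .$$

Put $E=H(x+b)-H(x)$. Integrating along the segment and taking the supremum over $\|u\|_p\le1$ gives

$$\|Ec\|_q\le L\|b\|_1\|c\|_\infty.$$

Let $\xi$ be a vector of independent random signs, and let $E_i$ be the $i$-th row of $E$. Khintchine's inequality gives $\mathbb E|E_i\xi|\ge\|E_i\|/\sqrt3$. Since $1\le q\le2$, Jensen's inequality yields

$$\operatorname{tr}(E^2)^{q/2}\le\sum_i\big((E^2)_{ii}\big)^{q/2}=\sum_i\|E_i\|^q\le3^{q/2}\,\mathbb E\|E\xi\|_q^q\le(\sqrt3L\|b\|_1)^q .\qquad∎$$

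*Proof of Proposition 1.* If $U\le1$, return zero. Otherwise, part (a) is Lemma 1(i).

For part (b), put $\zeta=U^{1-a/q}$, which is at most $1$ because $a\ge q$. Write $y-x=s'+s''$, where $s'$ keeps the coordinates of absolute value at most $\zeta\varrho$ and $s''$ keeps the others. Then

$$\|s'\|_p\le\zeta^{1-2/p}\varrho,\qquad \|s''\|_1\le\varrho/\zeta .$$

By (A) and Lemma 2,

$$\|H(x+s')-H(x)\|_1\le L\varrho\,\zeta^{1-2/p},\qquad \|H(y)-H(x+s')\|_{S_q}\le\sqrt3L\varrho/\zeta .$$

A product with either difference costs two Hessian-vector products. Apply Lemma 1(i) to the first difference and Lemma 1(ii) to the second, each with accuracy $\delta'/2$ and failure probability $\beta'/2$. Add the results.

Up to a factor $\mathcal O(\Lambda_0^3)$, the two costs are $(U\zeta^{1-2/p})^2$ and $(U/\zeta)^q$. The second equals $U^a$ by the choice of $\zeta$. Since $1-2/p=(2-q)/q$, the exponent of $U$ in the first is

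$$2\Big(1-\frac{(2-q)^2}{q^2-2q+4}\Big)=\frac{4q}{q^2-2q+4}=a.\qquad∎$$

The subproblem solver is a preconditioned Krylov method that watches for negative curvature, in the spirit of [8, 13]. Its random starting vector plays the same role as in [17]. We drop the index $k$ from $g$, $H$, $B$ and $Q$, and set

$$M=H+2\lambda I,\qquad \theta=\frac{\lambda}{6\delta},\qquad J=\big\lceil3\theta^{-1/2}\ln(2n\kappa/\beta_k)\big\rceil .$$

> **Algorithm 2. Subproblem solver**
>
> 1. If $\|g\|\ge\kappa\lambda r$, return $d=-g/\|g\|$.
> 2. If $\lambda_{\min}(B)<-2\delta$, return a corresponding unit eigenvector $d$ with $g^\top d\le0$.
> 3. Put $P=B+4\delta I$, $T=P^{-1/2}MP^{-1/2}$ and $b=P^{-1/2}g$. Draw $\xi\sim N(0,I)$ and form
> $$W=\operatorname{span}\{T^jb,\ T^j\xi:0\le j\le J\},\qquad V=P^{-1/2}W.$$
> 4. If $V$ contains a unit vector $d$ with $d^\top Hd\le-\lambda$, return it, signed so that $g^\top d\le0$.
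> 5. Let $z$ minimize $\|g+Mz\|$ over $V$. If $\|z\|>r$, return $d=z/\|z\|$. Otherwise return the final step $z$.

*Proof of Proposition 2.* A basis of $V$ and its image under $H$ require at most $2J+2$ products. Steps 4 and 5 need no others. Since $\theta^{-1/2}=\sqrt6\,\kappa^\alpha$, the cost is as claimed.

*Steps 1, 2 and 4.* In Step 1, $\|H\|\le\kappa\lambda$ gives $Q(rd)\le-\kappa\lambda r^2/2$. In Steps 2 and 4 we have $d^\top Hd\le-\lambda$; for Step 2 this uses $\|H-B\|\le\delta$ and $\delta\ge\lambda$. In all three cases $Q(rd)\le-\lambda r^2/2=-Lr^3/2$.

*Step 5.* Once Step 3 is reached,

$$2\delta I\preceq P\preceq(\kappa+5)\delta I,\qquad M\preceq P\preceq H+5\delta I .$$

In particular $T\preceq I$, and the condition number of $P$ is at most $2\kappa$.

If Step 5 is reached, every $v\in V$ satisfies $v^\top Mv\ge\lambda\|v\|^2$. Hence

$$v^\top Pv\le v^\top Mv+5\delta\|v\|^2\le\theta^{-1}v^\top Mv.$$

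The compression $T_W$ of $T$ to $W$ therefore has its spectrum in $[\theta,1]$.

Let $\pi$ be the Chebyshev polynomial of degree $J$ for this interval, normalized by $\pi(0)=1$. It satisfies $|\pi|\le2e^{-J\sqrt\theta}$ on $[\theta,1]$. There is $z'\in V$ with $g+Mz'=P^{1/2}\pi(T)b$. Moreover $\pi(T)b=\pi(T_W)b$, because $T^jb\in W$ for $j\le J$. Since $\|g\|<\kappa\lambda r$,

$$\|g+Mz\|\le2e^{-J\sqrt\theta}\sqrt{2\kappa}\,\|g\|\le\lambda r .$$

If $\|z\|\le r$, this gives $\|g+Hz\|\le3\lambda r=3Lr^2$.

If $\|z\|>r$, put $s=rz/\|z\|$. Then $z^\top Ms\ge s^\top Ms\ge\lambda r^2$, so

$$Q(s)=(g+Mz)^\top s-z^\top Ms+\tfrac12s^\top Ms-\lambda r^2\le-\tfrac12s^\top Ms\le-\tfrac12Lr^3 .$$

*Negative curvature.* Suppose that $\lambda_{\min}(H)<-3\lambda$ and Step 3 is reached. A corresponding unit eigenvector $v$ has $v^\top Mv<-\lambda$ and $0<v^\top Pv\le5\delta$. Thus $T$ has an eigenvalue $\mu\le-\theta$.

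Let $\xi_1$ be the component of $\xi$ along a unit eigenvector for $\mu$. With probability at least $1-\beta_k$ we have $\xi_1^2\ge\beta_k^2\|\xi\|^2/n$.

Put $\tilde\pi(y)=\mathcal T_J(1-2y)$, where $\mathcal T_J$ is the Chebyshev polynomial of the first kind. Then $|\tilde\pi|\le1$ on $[0,1]$, and

$$\tilde\pi(\mu)\ge\tfrac12(1+2\sqrt\theta)^J\ge\tfrac12(2n\kappa/\beta_k)^3.$$

Since $\theta\ge1/(6\kappa)$, the vector $u=\tilde\pi(T)\xi\in W$ satisfies

$$u^\top Tu\le\|\xi\|^2-\theta\,\tilde\pi(\mu)^2\xi_1^2<0 .$$

So $P^{-1/2}u\in V$ has negative curvature for $M$, and Step 4 returns a direction. ∎

## 4. Lower bounds

An *oracle call* at $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $H(x)v$. Algorithms start at $x^0=0$.

Following [5], an algorithm is *zero-respecting* if its query points, query directions and output use only coordinates that were nonzero in some earlier returned vector. Gradient methods, Krylov methods started from the gradient, and the method of [1] with its thresholding solver started at zero are of this kind.

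**Theorem 2.** Fix $p\in[2,\infty]$ and $\Delta,L_1,L>0$, and let $\varepsilon$ be sufficiently small. Consider finding $x$ with $\|\nabla f(x)\|\le\varepsilon$ for functions satisfying (A) and $f(0)-\inf f\le\Delta$. In a suitable dimension, polynomial in $1/\varepsilon$, the worst-case number of oracle calls is

(a) $\Omega(\varepsilon^{-7/4})$ for every zero-respecting algorithm;

(b) $\Omega(\varepsilon^{-7/(4+\vartheta)})$ for every deterministic algorithm, where $\vartheta=1/2-1/p$.

The implied constants depend on $\Delta,L_1,L$.

For $p=3$, part (b) gives the exponent $42/25=1.68$. No deterministic method can therefore match Theorem 1 in that case.

The construction adapts the chains of [18, 10] and the positive forcing of [11]. To satisfy (A), we keep the Hessian tridiagonal and use hidden vectors with small entries.

*Proof. A quadratic block.* Let $N\ge2$. Put $c_0=c_N=N^{-1/2}$ and $c_i=1$ for $0<i<N$. Define the tridiagonal matrix $A\succeq I$ by

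$$z^\top Az=\|z\|^2+N^2\sum_{i=1}^N(c_iz_i-c_{i-1}z_{i-1})^2 .$$

Let $G=A^{-1}$ and $y_i=c_iG_{i0}$. Divide the $i$-th equation of $AGe_0=e_0$ by $c_i$. Summing the equations with index at least $i$, and then all of them, gives

$$N^2(y_{i-1}-y_i)=Ny_N+\sum_{j=i}^{N-1}y_j\quad(1\le i\le N),\qquad Ny_0+\sum_{j=1}^{N-1}y_j+Ny_N=\sqrt N .$$

Hence the $y_i$ are positive and decreasing, $y_{i-1}\le(1+2/N)y_i$, and $3Ny_0\ge\sqrt N$. By these facts and reflection symmetry,

$$G_{00}=G_{NN}\ge\tfrac13,\qquad G_{0N}\ge\tfrac1{3e^2}\ge\tfrac1{23},\qquad \|G\|\le1. \tag{3}$$

*The chain.* Fix two smooth functions:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/92]$, and equals $1$ on $[1/46,\infty)$;
- $\psi$ is positive and constant on each side of a bounded interval, with $0\le\psi'\le1$ and $\psi'=1$ on $[-3,3]$.

For blocks $z_1,\dots,z_m\in\mathbb R^{N+1}$, put

$$F(z)=\sum_{j=1}^m\Big[\tfrac12z_j^\top Az_j-\chi(z_{j-1,N})\,\psi(z_{j,0})\Big],\qquad \chi(z_{0,N}):=1 .$$

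This function has $D=m(N+1)$ variables and a tridiagonal Hessian. For an absolute constant $C$,

$$\|\nabla^2F\|_1\le CN^2,\qquad\|\nabla^2F(z)-\nabla^2F(z')\|_1\le C\|z-z'\|_\infty,\qquad F(0)-\inf F\le Cm .$$

Since $\chi(0)=\chi'(0)=0$, it also has the following *chain property*. If $z$ and $v$ are supported on the first $k-1$ coordinates, then $\nabla F(z)$ and $\nabla^2F(z)v$ are supported on the first $k$.

We claim that $\|\nabla F(z)\|>1/46$ whenever the last coordinate of $z$ vanishes. Suppose that $\|\nabla F(z)\|\le1/46$ and $\chi(z_{j-1,N})=1$. Then, for some $\nu\ge0$,

$$\big\|z_j-G\big(\psi'(z_{j,0})e_0+\nu e_N\big)\big\|\le1/46 .$$

If $\nu\ge1$, then (3) gives $z_{j,N}\ge1/3-1/46$. If $\nu<1$, then $|z_{j,0}|\le3$, so $\psi'(z_{j,0})=1$ and $z_{j,N}\ge1/23-1/46$. In both cases $z_{j,N}\ge1/46$, and so $\chi(z_{j,N})=1$. Induction gives $z_{m,N}\ge1/46$, which proves the claim.

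*Hiding the chain.* We use

$$f(x)=46\,\varepsilon\varrho\,F(\mathsf U^\top x/\varrho),$$

where $\mathsf U$ has orthonormal columns and $\varrho>0$ is chosen below. Treat the output of the algorithm as one more query.

For (a), take $\mathsf U=I$. By the chain property, the last coordinate vanishes at the first $D$ queries.

For (b), split $x$ into $D$ blocks of length $4D$, and support the $k$-th column $u_k$ of $\mathsf U$ on the $k$-th block. After seeing the $k$-th query, choose $u_k$ orthogonal to all query points and directions so far. These conditions leave a subspace of the block of dimension at least $2D$. A vertex of its intersection with the cube $[-1,1]^{4D}$ has at least $2D$ coordinates equal to $\pm1$. Normalizing such a vertex gives a unit vector with

$$\|u_k\|_\infty\le(2D)^{-1/2},\qquad\|u_k\|_1\le2\sqrt D,\qquad\|u_k\|_q\le(4D)^{\vartheta}.$$

By the chain property, the $k$-th answer depends only on $u_1,\dots,u_k$. The construction is therefore consistent, and the last coordinate of $\mathsf U^\top x$ vanishes at the first $D$ queries. Furthermore,

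$$\|\mathsf UX\mathsf U^\top\|_1\le\sqrt2\|X\|_1,\qquad\|\mathsf U^\top x\|_\infty\le(4D)^\vartheta\|x\|_p .$$

In both cases the first $D$ queries have $\|\nabla f\|>\varepsilon$.

*Scaling.* From here on, read $\vartheta$ as $0$ in case (a). The function $f$ is admissible provided that, for an absolute constant $C'$,

$$C'\varepsilon N^2/\varrho\le L_1,\qquad C'\varepsilon D^\vartheta/\varrho^2\le L,\qquad C'\varepsilon\varrho\, m\le\Delta .$$

For a small constant $c>0$, choose

$$\bar D=c\,\varepsilon^{-7/(4+\vartheta)},\qquad\varrho=\Big(\frac{C'\varepsilon\bar D^\vartheta}L\Big)^{1/2},\qquad N=\Big\lfloor\Big(\frac{L_1\varrho}{C'\varepsilon}\Big)^{1/2}\Big\rfloor,\qquad m=\Big\lfloor\frac{\bar D}{N+1}\Big\rfloor .$$

For small $\varepsilon$ we have $2\le N\le\bar D-1$, so $\bar D/2\le D\le\bar D$ and the first two conditions hold. For the third,

$$\varepsilon\varrho\, m=\mathcal O\big(\varepsilon^{3/2}\varrho^{1/2}\bar D\big)=\mathcal O\big(\varepsilon^{7/4}\bar D^{1+\vartheta/4}\big)=\mathcal O\big(c^{1+\vartheta/4}\big).$$

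It holds once $c$ is small enough. The dimension is at most $4D^2$, and at least $D\ge\bar D/2$ calls are needed. ∎

## 5. Conclusion

Under the global conditions (A) with $p=3$, a randomized $\ell_3$-CR method replaces the $\mathcal O(\varepsilon^{-2})$ bound of [1] by $\mathcal O(\varepsilon^{-3/2})$ iterations and $\tilde{\mathcal O}(\varepsilon^{-185/116})$ Hessian-vector products, including all products spent on the subproblems. Neither zero-respecting nor deterministic methods can attain this total.

The method needs $L_1$ and $L$. Between oracle calls it solves convex programs in $n\times n$ matrices, which we treat as exact, so we claim no saving in arithmetic and report no experiments. Whether $185/116$ is optimal for randomized methods remains open.
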